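\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ft}{\tilde F}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\| #1\|}

\title{AuditScale SGD: Single-Batch Guarantees at Every Scale\\ with Near-Optimal Speed-Ups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaScale SGD transfers a learning rate $\eta$ and a duration $T$ from single-batch training to $S$ parallel batches, and it keeps the single-batch convergence bound on $\beta$-smooth Polyak-\L{}ojasiewicz problems. That guarantee relies on exact gradient moments, restricts $S$, and promises no particular speed-up. We introduce AuditScale SGD, which keeps the same bound, with the same constants, for every $S$, using only sampled losses and gradients. For any fixed $\delta>0$, it takes
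$(1+\delta)T/S+O_\delta(1+\eta\beta T)$
parallel rounds in expectation, without knowing $\beta$. The round bound needs either a mild condition on the noise or a known variance bound, and we show that some such requirement is unavoidable. In the worst case, every algorithm that keeps the single-batch bound needs $\max\{\frac45T/S,\ \Omega(\eta\beta T)\}$ rounds. AdaScale, even with exact moments, can need exponentially more rounds than AuditScale. In the setting of its convergence theorem, this answers its authors' question of whether AdaScale is nearly optimal.
\end{abstract}

\section{Introduction}

A learning rate is usually tuned once, at one batch size. When more machines become available, one would like to reuse that tuning, reach the same objective value, and finish as early as the machines allow.

Linear scaling \citep{Goyal} multiplies the learning rate by the number $S$ of parallel batches and divides the duration by $S$. It works until the step becomes too long for the curvature of the objective, and after that it can diverge. The single-batch learning rate does not reveal where this happens, since it may be small either because of curvature or because of noise.

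\citet{Johnson} proposed AdaScale, which replaces the factor $S$ by a gain that depends on the gradient's variance. Their main theorem says that AdaScale obeys the same bound as single-batch SGD. The theorem has three limitations. First, its gain is a ratio of expectations over all training trajectories, so it does not cover the estimator used in practice. Second, it holds only up to a problem-dependent scale. Third, its speed-up is the average gain, which could be anywhere between $1$ and $S$. The authors close by asking how near AdaScale comes to the best possible efficiency.

In this work, we remove the three limitations. Doing so requires a different gain, because AdaScale's restriction on the scale is sharp and its speed-up can be very poor. Our algorithm, AuditScale, tests a proposed step length on one sample and takes the step with an independent sample. Most tests are cheap and imprecise, and occasional random audits limit the harm that their mistakes can do.

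AuditScale meets the single-batch bound exactly, at every scale, under the assumptions of the single-batch theorem alone. Under a mild noise condition, its speed-up is arbitrarily close to $S$ when $S$ is far below $\min\{T,1/(\eta\beta)\}$, and it is optimal up to a constant factor at larger scales. The algorithm is not told which case it is in. Our results are theoretical, and the constants outside the leading term are large.

\section{Problem formulation}\label{sec:formulation}

We minimize $F(w)=\E_{x\sim\mathcal X}[f(w,x)]$ over $w\in\reals^d$, starting from $w_0$. Here $x$ is a batch, $f(\cdot,x)$ is differentiable, and $\E\nabla f(w,x)=\nabla F(w)$. Write $F^*=\min F$, $\Ft=F-F^*$, and $\sigma^2(w)=\E\norm{\nabla f(w,x)-\nabla F(w)}^2$. We adopt the assumptions of \citet{Johnson}, which do not include convexity.

\begin{ass}[$\alpha$-Polyak-\L{}ojasiewicz]\label{ass:pl}
$\norm{\nabla F(w)}^2\ge2\alpha\Ft(w)$ for all $w$, where $\alpha>0$.
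\end{ass}
\begin{ass}[$\beta$-smooth]\label{ass:smooth}
$\nabla F$ is $\beta$-Lipschitz.
\end{ass}
\begin{ass}[Bounded variance]\label{ass:var}
$\sigma^2(w)\le V$ for all $w$.
\end{ass}

We take $\alpha\le\beta$, which is automatic unless $F$ is constant. For a learning rate $\eta\in(0,2/\beta)$, define
\[
\gamma=\eta\alpha(2-\eta\beta)\in(0,1],\qquad \Delta=\frac{\eta^2\beta V}{2\gamma}.
\]
Given a duration $T\in\mathbb Z_{>0}$, our goal is an output $\hat w$ satisfying the \emph{single-batch bound}
\begin{equation}\label{eq:target}
\E\Ft(\hat w)\le(1-\gamma)^T\Ft(w_0)+\Delta .
\end{equation}

At scale $S$, an algorithm works in \emph{rounds}. In each round it chooses up to $S$ pairs $(w,x)$, where each $x$ is a newly drawn batch or one already drawn, and then observes $f(w,x)$ and $\nabla f(w,x)$. The algorithm may be randomized. We write $N$ for its total number of rounds. One iteration of AdaScale is one round.

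\begin{dfn}
An algorithm \textbf{preserves quality} at $(\eta,T)$ if it satisfies \eqref{eq:target} on every problem, in every dimension, for which Assumptions~\ref{ass:pl}--\ref{ass:var} hold with $\eta<2/\beta$.
\end{dfn}

\section{AuditScale SGD algorithm}

We begin with two examples that show what must change in AdaScale. We then define AuditScale, state its guarantees, and comment on their use. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Intuition from two failures of the variance-based gain}

Let $\bar g_t$ be the mean of $S$ stochastic gradients at $w_t$. Starting from $\tau_0=0$, AdaScale iterates
\[
w_{t+1}=w_t-r_t\eta\bar g_t,\qquad \tau_{t+1}=\tau_t+r_t,\qquad
r_t=\frac{\E[\sigma^2(w_t)+\norm{\nabla F(w_t)}^2]}{\E[\sigma^2(w_t)/S+\norm{\nabla F(w_t)}^2]},
\]
and stops once the scale-invariant iteration $\tau_t$ reaches $T$. Consider the scalar problem
\begin{equation}\label{eq:example}
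f(w,x)=\tfrac12w^2+xw,\qquad x\sim\mathcal N(0,1),\qquad\text{for which }\alpha=\beta=V=1 .
\end{equation}
Away from the minimizer, the gain is too small.

\begin{prop}[AdaScale can be slow at every scale]\label{prop:slow}
On \eqref{eq:example} with $w_0=1$, $\eta\le1/8$ and $T\ge1/\eta$, AdaScale takes more than $1/(8\eta)$ rounds for every $S$.
\end{prop}

At the minimizer, the gain can be too large.

\begin{prop}[AdaScale can lose quality at large scales]\label{prop:fail}
On \eqref{eq:example} with $w_0=0$ and $T=S$, AdaScale's output has $\E\Ft(\hat w)=S\gamma\Delta$. It therefore violates \eqref{eq:target} whenever $S>1/\gamma$.
\end{prop}

The first example suggests limiting the gain by curvature, which we can test with samples. The difficulty is that, when $S\eta\beta$ is small, the noise in $\bar g_t$ can greatly exceed $\norm{\nabla F(w_t)}$ long before \eqref{eq:target} is reached. Keeping or discarding a gradient according to a test of that same gradient would bias the updates. We therefore test a \emph{pilot} gradient and update with an independent one. The second example shows that an untested direction is dangerous at the very end, when no time remains to repair a long step. In a short final phase, we update with the pilot itself.

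\subsection{AuditScale definition}

The algorithm has one parameter $k$, a power of two that does not depend on the problem. To measure curvature between $w$ and $w'\ne w$, we use the vector
\[
Y(w,w',x)=\left(\frac{f(w',x)-f(w,x)-\ip{\nabla f(w,x),w'-w}}{\norm{w'-w}},\ \ \nabla f(w',x)-\nabla f(w,x)\right)\in\reals^{1+d}.
\]
We set $Y(w,w,x)=0$.

\begin{dfn}
A \textbf{trial} at $w$ with step size $h$ and sample size $m$ first computes a pilot $p$, the mean of $m$ stochastic gradients at $w$. On $m$ new batches it then computes $Y_i=Y(w,w-hp,x_i)$, their mean $\bar Y$, and $s^2=\frac1{m(m-1)}\sum_i\norm{Y_i-\bar Y}^2$. The trial \textbf{passes} if
\[
\norm{\bar Y}\le\frac{\norm p}{4k}+4s .
\]
\end{dfn}

If $V$ is known, we may use $s^2=8V/m$ instead. We call this the \emph{known-variance} version.

\begin{algorithm}[t]
\caption{AuditScale SGD with inputs $w_0,\eta,T,S$ and parameter $k$}\label{alg:main}
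\begin{algorithmic}[1]
\State $R\gets$ the power of two in $[k^3S,2k^3S)$;\quad $\Lambda\gets k^{14}R$;\quad $n\gets(1+6/k)R$
\State $w\gets w_0$;\quad $\tau\gets0$;\quad $\tau^\dagger\gets0$;\quad $r\gets$ the largest power of two at most $\min\{R,T\}$
\While{$\tau<T$}
  \State $\bar g\gets$ the mean of $n$ new stochastic gradients at $w$
  \If{$r=1$} accept, and set $w\gets w-\eta\bar g$
  \Else
    \If{$T-\tau<\Lambda$} $m\gets k^{18}R$ \Comment{final}
    \ElsIf{$\tau<\tau^\dagger$, or a new coin with heads probability $k^{-7}$ shows heads} $m\gets k^5R$ \Comment{careful}
    \Else{} $m\gets k^{-2}R$ \Comment{quick}
    \EndIf
    \State run $k$ independent trials at $w$ with step size $h=(1+1/k)r\eta$ and sample size $m$
    \If{no trial passes} reject
    \ElsIf{$T-\tau\ge\Lambda$} accept, and set $w\gets w-h\bar g$
    \Else{} accept, and set $w\gets w-hp$, where $p$ is the pilot of the first passing trial
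    \EndIf
  \EndIf
  \If{the iteration was accepted} $\tau\gets\tau+r$;\quad $r\gets\min\{2r,R\}$
  \Else{} $\tau^\dagger\gets\tau+\Lambda$;\quad $r\gets r/2$
  \EndIf
\EndWhile
\State \Return $\hat w=w$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} doubles the gain $r$ after an acceptance and halves it after a rejection. One iteration spans several rounds. Computing $\bar g$ and the pilots, and then the vectors $Y_i$, takes at most
\begin{equation}\label{eq:cost}
(n+3km)/S+2\quad\text{rounds}.
\end{equation}

Quick trials add only a fraction $O(1/k)$ to the cost of the update, but they are too imprecise to secure \eqref{eq:target}. Careful trials are precise enough, but too expensive to run all the time. The coin selects a few iterations for a careful \emph{audit}. Any rejection starts a period of \emph{probation}, $\tau<\tau^\dagger$, in which quick trials are not allowed.

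\subsection{Theoretical results}

For reference, we first recall the earlier guarantees.

\begin{thm}[\citealp{Johnson}, Theorems 1 and 2]\label{thm:old}
Suppose Assumptions~\ref{ass:pl}--\ref{ass:var} hold and $\eta\in(0,2/\beta)$. Then $T$ iterations of single-batch SGD satisfy \eqref{eq:target}. If $S\le1/\gamma$, AdaScale with exact gains satisfies \eqref{eq:target}, with the exponent $T$ replaced by the final value of $\tau_t$, which lies in $[T,T+S)$.
\end{thm}

AuditScale needs nothing more to preserve quality. To bound its duration, we need that noise does not too often look like curvature.

\begin{ass}[Testable curvature]\label{ass:noise}
Let $\xi=Y(w,w',x)-\E Y(w,w',x)$. At least one of the following holds.
\begin{enumerate}
\item[(a)] For all $w,w'$, the vectors $\xi$ and $-\xi$ have the same distribution.
\item[(b)] For all $w,w'$, we have $\E\norm\xi^4\le S\,(\E\norm\xi^2)^2$.
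\item[(c)] For all $w,w'$, we have $\E\norm{\nabla f(w,x)-\nabla f(w',x)}^2\le S\beta^2\norm{w-w'}^2$.
\item[(d)] The known-variance version is used.
\end{enumerate}
\end{ass}

Conditions (b) and (c) weaken as $S$ grows. For example, if every $f(\cdot,x)$ is $L$-smooth, then (c) holds for all $S\ge L^2/\beta^2$. Option (d) does not restrict the problem at all. Our main result is the following.

\begin{thm}[AuditScale bound]\label{thm:main}
There are absolute constants $k_0$ and $C$ with the following property. Let $k\ge k_0$ be a power of two, suppose Assumptions~\ref{ass:pl}--\ref{ass:var} hold, and let $\eta\in(0,2/\beta)$. For all $S,T\ge1$:
\begin{enumerate}
\item[(i)] Both versions of Algorithm~\ref{alg:main} satisfy
\[
\E[F(\hat w)-F^*]\le(1-\gamma)^T[F(w_0)-F^*]+\Delta .
\]
\item[(ii)] If Assumption~\ref{ass:noise} also holds, then
\[
\E N\le\Big(1+\frac Ck\Big)\frac TS+Ck^{36}\,(1+\eta\beta T).
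\]
\end{enumerate}
\end{thm}

Part (i) gives the single-batch bound without exact moments and without a limit on $S$. Part (ii) counts every evaluation, including those spent on trials. Its leading term is arbitrarily close to $T/S$, a number of rounds that AdaScale never goes below. The bound has no logarithmic factors and does not involve $\alpha$, $V$, $\Ft(w_0)$ or $d$.

Neither term can be improved by much.

\begin{thm}[Bound for all algorithms]\label{thm:lower}
There are absolute constants $c,C_1>0$ with the following property. Let $\eta\in(0,2/\beta)$, $\eta\beta T\ge C_1$ and $S\ge1$. Consider any algorithm that preserves quality at $(\eta,T)$, even one that is told the problem's constants. Then
\[
\E N\ge\max\Big\{\frac45\cdot\frac TS,\ c\,\eta\beta T\Big\}
\]
on some problem that satisfies Assumptions~\ref{ass:pl}--\ref{ass:var} with smoothness constant at most $\beta$, as well as Assumption~\ref{ass:noise}(a)--(c).
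\end{thm}

Thus the optimal worst-case speed-up is of order $\min\{S,1/(\eta\beta)\}$. When the term $T/S$ dominates, no algorithm improves on AuditScale's guarantee by more than a factor of about $5/4$.

AdaScale is far from this optimum. On \eqref{eq:example} with $w_0=1$, take $T=\lceil\eta^{-1}\log(1/\eta)\rceil$, which is the order of duration at which \eqref{eq:target} becomes $O(\Delta)$. Take $S=\lfloor1/\gamma\rfloor$, a scale that Theorem~\ref{thm:old} allows. As $\eta\to0$, AuditScale needs $O(\log(1/\eta))$ rounds. By Proposition~\ref{prop:slow}, AdaScale needs $\Omega(1/\eta)$.

\subsection{Practical considerations}

A user does not need to check Assumption~\ref{ass:noise} in order to trust the output. If the assumption fails, training may take longer, but \eqref{eq:target} still holds. No algorithm can avoid this slowdown.

\begin{prop}[Some condition on the noise is necessary]\label{prop:necessary}
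Let $T\ge C_1$ and $S\ge1$. Consider an algorithm that preserves quality at $(\eta,T)$ without being told any problem constants. For every $\beta>0$, however small, there is a problem with $F(w)=\frac\beta2\norm w^2$ and bounded variance on which $\E N\ge cT/2$.
\end{prop}

Theorem~\ref{thm:main} also covers step decay. If a schedule uses rate $\eta_j<2/\beta$ for $T_j$ iterations, $j=1,\dots,J$, we run Algorithm~\ref{alg:main} once for each piece. Since \eqref{eq:target} is affine in $\Ft(w_0)$, the result obeys the bound that Theorem~\ref{thm:old} gives for single-batch SGD piece by piece. Under Assumption~\ref{ass:noise}, the expected number of rounds is at most $(1+C/k)\sum_jT_j/S+Ck^{36}(J+\beta\sum_j\eta_jT_j)$.

Unlike AdaScale, AuditScale uses loss values as well as gradients. We chose its powers of $k$ to keep the proofs short. They are far too large to use as written, and we report no experiments.

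\section{Relation to prior work}

The closest work is \citet{Johnson}. From it we take the problem, the scale-invariant iteration, and the use of $1-r\gamma\le(1-\gamma)^r$ to compare one long step with $r$ short ones. The underlying analysis of SGD follows \citet{Karimi}. \citet{Yin} and \citet{McCandlish} relate useful batch sizes to gradient noise. \citet{Horvath} analyze a capped, sample-based relative of AdaScale's gain and prove linear convergence to a neighborhood of the solution for strongly convex problems. When $\beta$ is known, a linear speed-up up to a critical batch size is classical \citep{Dekel}. What Theorem~\ref{thm:main} adds is that not knowing $\beta$ costs nothing in \eqref{eq:target} and an arbitrarily small fraction of the leading term $T/S$.

Several parts of our algorithm have earlier sources. Growing and shrinking the step size after random tests, and analyzing it as a random walk, come from stochastic line and step search \citep{Cartis,Paquette,Jin}. Those analyses ask for gradient estimates that are accurate relative to the true gradient or the target accuracy, whereas our updates may be dominated by noise. \citet{Vaswani} identify the bias from using one sample for both the line search and the step, and they decorrelate the two. \citet{Malitsky} estimate curvature from gradient differences. \citet{Ji} use separate batches for curvature estimates and updates, and obtain accelerated rates for convex problems with adaptive batch sizes. Random audits followed by probation are the continuous sampling plan of \citet{Dodge} from quality control.

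Tuning-free methods for non-convex problems \citep{Attia,Khaled,Zhao} address a different task, since they are not given a learning rate. Their guarantees count samples and match tuned SGD up to constant or logarithmic factors. Proposition~\ref{prop:necessary} uses the rare-event argument behind the impossibility results in this literature \citep{Attia,Khaled,CarmonHinder}.

Query lower bounds under the PL condition are due to \citet{Yue}, \citet{Masiha} and \citet{Ou}, and \citet{Zhou} prove parallel lower bounds for finding stationary points. The term $c\eta\beta T$ in Theorem~\ref{thm:lower} is a parallel form of the known linear dependence on $\beta/\alpha$. We prove it with the established tools of chain functions, random rotations and radial truncation \citep{Woodworth,Carmon,Ou}, and we claim no novelty for that technique.

\section{Discussion}

For smooth PL problems, the single-batch bound can be kept exactly at every scale from samples alone. With testable curvature, it can be kept in a nearly optimal number of rounds. AdaScale's variance-based gain does not achieve this.

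Our optimality statements concern the worst case, and on a particular problem AdaScale may finish sooner. The best coefficient of $T/S$ lies between $4/5$ and $1$, and we do not know its value. It also remains to find a version with practical constants, and to treat momentum.

\begin{thebibliography}{99}\small
\bibitem[Attia and Koren(2024)]{Attia} A.~Attia and T.~Koren. How free is parameter-free stochastic optimization? arXiv:2402.03126, 2024.
\bibitem[Carmon et~al.(2020)]{Carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem[Carmon and Hinder(2024)]{CarmonHinder} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.
\bibitem[Cartis and Scheinberg(2018)]{Cartis} C.~Cartis and K.~Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. \emph{Mathematical Programming}, 2018.
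\bibitem[Dekel et~al.(2012)]{Dekel} O.~Dekel, R.~Gilad-Bachrach, O.~Shamir, and L.~Xiao. Optimal distributed online prediction using mini-batches. \emph{JMLR}, 2012.
\bibitem[Dodge(1943)]{Dodge} H.~F. Dodge. A sampling inspection plan for continuous production. \emph{Annals of Mathematical Statistics}, 1943.
\bibitem[Goyal et~al.(2017)]{Goyal} P.~Goyal et~al. Accurate, large minibatch SGD: Training ImageNet in 1 hour. arXiv:1706.02677, 2017.
\bibitem[Horv\'ath et~al.(2022)]{Horvath} S.~Horv\'ath, K.~Mishchenko, and P.~Richt\'arik. Adaptive learning rates for faster stochastic gradient methods. arXiv:2208.05287, 2022.
\bibitem[Ji and Lan(2026)]{Ji} Y.~Ji and G.~Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525, 2026.
\bibitem[Jin et~al.(2021)]{Jin} B.~Jin, K.~Scheinberg, and M.~Xie. High probability complexity bounds for adaptive step search based on stochastic oracles. arXiv:2106.06454, 2021.
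\bibitem[Johnson et~al.(2020)]{Johnson} T.~B. Johnson, P.~Agrawal, H.~Gu, and C.~Guestrin. AdaScale SGD: A user-friendly algorithm for distributed training. \emph{ICML}, 2020. arXiv:2007.05105.
\bibitem[Karimi et~al.(2016)]{Karimi} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem[Khaled and Jin(2024)]{Khaled} A.~Khaled and C.~Jin. Tuning-free stochastic optimization. arXiv:2402.07793, 2024.
\bibitem[Malitsky and Mishchenko(2020)]{Malitsky} Y.~Malitsky and K.~Mishchenko. Adaptive gradient descent without descent. \emph{ICML}, 2020.
\bibitem[Masiha et~al.(2026)]{Masiha} S.~Masiha, N.~Kiyavash, and P.~Thiran. Sharp first-order lower bounds under $\alpha$-Polyak-\L{}ojasiewicz conditions. arXiv:2606.28278, 2026.
\bibitem[McCandlish et~al.(2018)]{McCandlish} S.~McCandlish, J.~Kaplan, D.~Amodei, and the OpenAI Dota Team. An empirical model of large-batch training. arXiv:1812.06162, 2018.
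\bibitem[Ou and Wang(2026)]{Ou} W.~Ou and X.~Wang. Tight heavy-tailed complexity bounds for optimizing Polyak--\L{}ojasiewicz objectives. arXiv:2609.03990, 2026.
\bibitem[Paquette and Scheinberg(2020)]{Paquette} C.~Paquette and K.~Scheinberg. A stochastic line search method with expected complexity analysis. \emph{SIAM Journal on Optimization}, 2020.
\bibitem[Vaswani et~al.(2022)]{Vaswani} S.~Vaswani, B.~Dubois-Taine, and R.~Babanezhad. Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. \emph{ICML}, 2022.
\bibitem[Woodworth et~al.(2018)]{Woodworth} B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222, 2018.
\bibitem[Yin et~al.(2018)]{Yin} D.~Yin et~al. Gradient diversity: a key ingredient for scalable distributed learning. \emph{AISTATS}, 2018.
\bibitem[Yue et~al.(2023)]{Yue} P.~Yue, C.~Fang, and Z.~Lin. On the lower bound of minimizing Polyak-\L{}ojasiewicz functions. \emph{COLT}, 2023.
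\bibitem[Zhao et~al.(2026)]{Zhao} Y.~Zhao, Y.-H. Yan, A.~Attia, T.~Koren, L.~Zhang, and P.~Zhao. Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888, 2026.
\bibitem[Zhou et~al.(2025)]{Zhou} H.~Zhou, A.~Han, A.~Takeda, and M.~Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045, 2025.
\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

We prove two lemmas about trials in \S\ref{app:lemmas}, the two parts of Theorem~\ref{thm:main} in \S\ref{app:quality} and \S\ref{app:speed}, Theorem~\ref{thm:lower} in \S\ref{app:lower}, and then the propositions. Throughout, $k\ge16$, $O(\cdot)$ hides only absolute constants, and $a_+=\max\{a,0\}$. From the definitions and $\alpha\le\beta$,
\begin{equation}\label{eq:facts}
\gamma\le2\eta\alpha,\qquad \eta^2\beta V=2\gamma\Delta,\qquad \eta V\le4\Delta .
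\end{equation}

\subsection{Key lemmas}\label{app:lemmas}

The first coordinate of $Y(w,w',x)$ equals
\begin{equation}\label{eq:integral}
\int_0^1\Big\langle\nabla f(w+u(w'-w),x)-\nabla f(w,x),\ \frac{w'-w}{\norm{w'-w}}\Big\rangle\,du .
\end{equation}
This holds almost surely, because $f(\cdot,x)$ is everywhere differentiable and its gradient is almost surely integrable along the segment. By Minkowski's inequality, each of the two blocks of $Y-\E Y$ has $L^2$ norm at most $2\sqrt V$. Together with smoothness, this gives
\begin{equation}\label{eq:Ymoments}
\E\norm{Y-\E Y}^2\le8V,\qquad \norm{\E Y}^2\le\tfrac54\beta^2\norm{w'-w}^2 .
\end{equation}

In this subsection we fix $w$, a gain $r\ge2$, and $h=(1+1/k)r\eta$. Let $G=\nabla F(w)$. The \emph{shortfall} of a direction $v$ is
\[
X(v)=\big[F(w-hv)-F(w)+r\eta\norm G^2\big]_+ .
\]
By Assumption~\ref{ass:pl} and \eqref{eq:facts}, $\Ft(w)-r\eta\norm G^2\le(1-r\gamma)\Ft(w)$. Bernoulli's inequality then gives
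\begin{equation}\label{eq:contract}
\Ft(w-hv)\le(1-\gamma)^r\Ft(w)+X(v).
\end{equation}
The first lemma says that a large shortfall is rarely accepted.

\begin{lem}\label{lem:sound}
Suppose Assumptions~\ref{ass:pl}--\ref{ass:var} hold, and run $k$ trials with sample size $m\ge2$. Let $A$ indicate that some trial passes, and in that case let $p^*$ be the pilot of the first one. Then
\[
\E[A\,X(p^*)]\le O(k^2)\frac{\Delta r}m,\qquad\quad \E[A]\,X(G)\le O(k^3)\frac{\gamma\Delta r^2}m .
\]
\end{lem}

\begin{proof}
Consider one trial, with pilot $p=G+\zeta$ and $w^+=w-hp$. Let $y=(y_1,y_2)=\E[\bar Y\mid p]$, and define
\[
g=\norm G,\qquad z=\norm\zeta,\qquad e=\norm{\bar Y-y}+4s,\qquad D=2z+e,\qquad\theta=\frac1{4k}.
\]
We have $\E z^2\le V/m$. By \eqref{eq:Ymoments}, both $\E\norm{\bar Y-y}^2$ and $\E s^2$ are at most $8V/m$, in either version. Hence $\E D^2=O(V/m)$.

The definition of $y_1$ gives
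\[
F(w^+)=F(w)+h\big(-g^2-\ip{G,\zeta}+y_1\norm p\big).
\]
Since $w-hG=w^++h\zeta$ and $\nabla F(w^+)=G+y_2$, smoothness gives
\[
F(w-hG)\le F(w)+h\big(-g^2+y_1\norm p+\ip{y_2,\zeta}\big)+\tfrac\beta2h^2z^2 .
\]
Both expressions in parentheses are at most $\Gamma=-g^2+gz+\norm y(g+2z)$. If the trial passes, then $\norm y\le\theta(g+z)+e$, and so
\begin{align*}
\Gamma&\le-(1-\theta)g^2+g\big((1+3\theta)z+e\big)+2\theta z^2+2ez\\
&\le-(1-\theta)g^2+gD+D^2\ \le\ -(1-2\theta)g^2+(k+1)D^2 .
\end{align*}
Also $h(1-2\theta)=(1+\frac1k)(1-\frac1{2k})r\eta\ge r\eta$. Therefore, whenever the trial passes,
\[
X(p)\le(k+1)hD^2,\qquad X(G)\le(k+1)hD^2+\tfrac\beta2h^2z^2 .
\]
The right sides are nonnegative. Summing them over the $k$ trials and taking expectations,
\[
\E[A\,X(p^*)]\le O(k^2)\frac{hV}m,\qquad \E[A]\,X(G)\le O(k^2h+k\beta h^2)\frac Vm .
\]
The first claim follows from $h\le2r\eta$ and \eqref{eq:facts}. For the second, if $\beta h\le1/k$, then smoothness gives $F(w-hG)\le F(w)-h(1-2\theta)g^2$, so $X(G)=0$. Otherwise $h\le k\beta h^2$, and the claim follows from $\beta h^2V\le8\gamma\Delta r^2$.
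\end{proof}

The second lemma says that short steps are rarely rejected. Define $\rho=1/(20k\eta\beta)$.

\begin{lem}\label{lem:complete}
Suppose Assumptions~\ref{ass:smooth}--\ref{ass:noise} hold, $r\le\rho$, and $m\ge kS$. Then the probability that all $k$ trials fail is at most $2^{-k}$.
\end{lem}

\begin{proof}
We show that one trial, conditioned on its pilot $p$, fails with probability at most $1/2$. It passes if $p=0$, so let $p\ne0$. Note that $\beta h\le1/(10k)$.

In case (c), \eqref{eq:integral} gives $\E\norm{Y_i}^2\le\frac54S\beta^2h^2\norm p^2$. With \eqref{eq:Ymoments} and $m\ge S$, this yields $\E\norm{\bar Y}^2\le\frac52\beta^2h^2\norm p^2\le\norm p^2/(40k^2)$. By Markov's inequality, the trial fails with probability at most $16/40$.

In the other cases, let $y=\E\bar Y$. By \eqref{eq:Ymoments}, $\norm y\le\norm p/(4k)$, so the trial passes if $\norm{\bar Y-y}\le4s$. In case (d), this event has probability at least $15/16$ by Chebyshev's inequality.

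For (a) and (b), let $\xi_i=Y_i-y$, $Q=\sum_i\norm{\xi_i}^2$ and $P=\norm{\sum_i\xi_i}^2$. If $P\le8Q$, then, since $m\ge16$,
\[
m^2s^2\ge Q-P/m\ge Q/2\ge P/16=m^2\norm{\bar Y-y}^2/16,
\]
and the trial passes. In case (a), multiplying the $\xi_i$ by independent random signs preserves their joint distribution and the value of $Q$. The mean of $P$ over the signs is $Q$, so $\Prob(P>8Q)\le1/8$. In case (b), $\E P=\E Q$ and $\operatorname{Var}Q\le(S/m)(\E Q)^2$. Hence
\[
\Prob(P>8Q)\le\Prob(P>4\E Q)+\Prob(Q<\tfrac12\E Q)\le\tfrac14+\tfrac{4S}m\le\tfrac12 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:quality}

Let $w_t,\tau_t,\tau_t^\dagger,r_t$ be the state when iteration $t$ begins, and let $\mathcal F_t$ be the history at that moment, before the coin is tossed. Let $A_t$ indicate acceptance, and let $I$ be the number of iterations. There are at most $T$ acceptances and at most $T+\log_2R$ rejections, so $I$ is bounded. Sums below run over $t<I$.

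\paragraph{Windows.}
For $j\ge0$, \emph{window} $j$ consists of the consecutive iterations with $j\Lambda\le T-\tau_t<(j+1)\Lambda$. Window $0$ is the final phase. Every iteration satisfies
\[
r_t\le3(\tau_{t+1}-\tau_t)-2(r_{t+1}-r_t).
\]
Indeed, a rejection gives equality, and an acceptance has $\tau_{t+1}-\tau_t=r_t\ge r_{t+1}-r_t$. Summing over a window,
\begin{equation}\label{eq:window}
\sum_{t\in\text{window }j}r_t\le3(\Lambda+R)+2R\le8\Lambda .
\end{equation}

\paragraph{One iteration.}
Define $W(\tau)=(1-\gamma)^{(T-\tau)_+}$, with $0^0=1$, and set
\[
Z_t=W(\tau_t)\Ft(w_t),\qquad W_t^+=W(\tau_t+r_t).
\]
Then $Z_0=(1-\gamma)^T\Ft(w_0)$, $Z_I=\Ft(\hat w)$, and $W_t^+(1-\gamma)^{r_t}\le W(\tau_t)$. A rejection leaves $Z_t$ unchanged. Accepted updates are of three kinds.

If $r_t=1$, smoothness, Assumption~\ref{ass:pl} and \eqref{eq:facts} give
\[
\E[\Ft(w_{t+1})\mid\mathcal F_t]\le\Ft(w_t)-\eta\big(1-\tfrac{\eta\beta}2\big)\norm{\nabla F(w_t)}^2+\frac{\eta^2\beta V}{2n}\le(1-\gamma)\Ft(w_t)+\frac{\gamma\Delta}n .
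\]
If $r_t\ge2$ in window $0$, we apply \eqref{eq:contract} and the first bound of Lemma~\ref{lem:sound} with $m=k^{18}R$.

If $r_t\ge2$ in another window, let $X_t$ be the shortfall of $G=\nabla F(w_t)$, which is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the gradient $\bar g$ is unbiased and independent of $A_t$. Smoothness around $w_t-hG$, followed by \eqref{eq:contract}, gives
\[
\E[\Ft(w_t-h\bar g)\mid\mathcal F_t,A_t]\le\Ft(w_t-hG)+\frac{\beta h^2V}{2n}\le(1-\gamma)^{r_t}\Ft(w_t)+X_t+\nu\gamma\Delta r_t,
\]
where $\nu=(1+1/k)^2/(1+6/k)$ and we used $r_t\le R$.

Let $\mathcal T$ be the set of iterations with $r_t\ge2$ outside window $0$. Summing the conditional increments of $Z_t$ yields
\begin{equation}\label{eq:decomp}
\E\Ft(\hat w)\le(1-\gamma)^T\Ft(w_0)+\E[\Sigma_1+\Sigma_2+\Sigma_3+\Sigma_4],
\end{equation}
where
\begin{align*}
\Sigma_1&=\frac{\gamma\Delta}n\sum_{t:\,r_t=1}W_t^+,&
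\Sigma_2&=O(k^2)\frac{\Delta}{k^{18}R}\sum_{t\in\text{window }0}r_t,\\
\Sigma_3&=\nu\gamma\Delta\sum_{t\in\mathcal T}A_tr_tW_t^+,&
\Sigma_4&=\sum_{t\in\mathcal T}W_t^+\,\E[A_t\mid\mathcal F_t]\,X_t .
\end{align*}

\paragraph{The first three sums.}
Iterations with $r_t=1$ have distinct integer values $\tau_t<T$, so a geometric series gives $\Sigma_1\le\Delta/n\le k^{-3}\Delta$. By \eqref{eq:window}, $\Sigma_2=O(k^{-2}\Delta)$.

For $t\in\mathcal T$, the remaining duration $\ell_t=T-\tau_t$ is at least $\Lambda\ge kr_t$. Therefore
\begin{equation}\label{eq:weight}
W_t^+\le\exp\big(-\gamma(1-1/k)\ell_t\big).
\end{equation}
For accepted $t\in\mathcal T$, the intervals $(\ell_t-r_t,\ell_t]$ are disjoint subsets of $(0,\infty)$. Hence
\[
\Sigma_3\le\nu\gamma\Delta\int_0^\infty e^{-\gamma(1-1/k)u}\,du=\frac{\nu\Delta}{1-1/k}\le\Big(1-\frac1k\Big)\Delta .
\]
The last step uses $(1+a)^2\le(1+6a)(1-a)^2$ for $0\le a\le1/6$.

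\paragraph{The audits.}
It remains to bound $\Sigma_4$. For $t\in\mathcal T$, let $\pi_t$ be the probability that careful trials at $(w_t,r_t)$ would lead to acceptance. Call $t$ \emph{risky} if $\tau_t\ge\tau_t^\dagger$ and $\pi_t<1/2$. This property is $\mathcal F_t$-measurable.

If $t$ is not risky, then either it is on probation, so that $\E[A_t\mid\mathcal F_t]=\pi_t$, or else $\pi_t\ge1/2$. In both cases, Lemma~\ref{lem:sound} with $m=k^5R$ gives
\[
\E[A_t\mid\mathcal F_t]\,X_t\le2\pi_tX_t\le O(k^{-2})\gamma\Delta r_t .
\]
If $t$ is risky, then $m\ge k^{-2}R$ for both outcomes of the coin, and Lemma~\ref{lem:sound} gives
\[
\E[A_t\mid\mathcal F_t]\,X_t\le O(k^5)\gamma\Delta R .
\]

A risky iteration is audited and rejected with conditional probability at least $k^{-7}/2$. After a rejection, all remaining iterations of the same window are on probation, so none of them is risky. Each window thus contains at most one rejected risky iteration. Taking expectations, it contains at most $2k^7$ risky iterations on average. With \eqref{eq:window}, for each $j\ge1$,
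\[
\E\sum_{t\in\mathcal T\cap\,\text{window }j}\E[A_t\mid\mathcal F_t]\,X_t\le O(k^{-2}\Lambda+k^{12}R)\,\gamma\Delta=O(k^{-2})\gamma\Lambda\Delta .
\]
By \eqref{eq:weight}, the weights in window $j$ are at most $e^{-\gamma j\Lambda/2}$. Since $\sum_{j\ge1}e^{-\gamma j\Lambda/2}\le2/(\gamma\Lambda)$, we obtain $\E\Sigma_4=O(k^{-2}\Delta)$.

The four terms in \eqref{eq:decomp} add up to at most $(1-k^{-1}+O(k^{-2}))\Delta$. This is at most $\Delta$ once $k$ exceeds an absolute constant $k_0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:speed}

\paragraph{Number of iterations.}
Let $r^*$ be the largest power of two that is at most $\min\{R,T,\max\{1,\rho\}\}$. Then $r^*\le r_0\le T$. Every sample size satisfies $m\ge k^{-2}R\ge kS$. By Lemma~\ref{lem:complete}, an iteration with $r_t\le r^*$ is rejected with conditional probability at most $2^{-k}\le1/3$.

Let $J_t$ count the accepted iterations before $t$ whose gain is at least $r^*$, and define
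\[
\Psi_t=2J_t-|\log_2(r_t/r^*)| .
\]
Every acceptance increases $\Psi_t$ by at least $1$. A rejection increases it by $1$ if $r_t>r^*$ and decreases it by $1$ otherwise. Thus $\E[\Psi_{t+1}-\Psi_t\mid\mathcal F_t]\ge1/3$ for $t<I$. Since $J_I\le T/r^*+1$,
\begin{equation}\label{eq:iterations}
\E I\le3\Big(\frac{2T}{r^*}+2+\log_2\frac{r_0}{r^*}\Big)\le\frac{15T}{r^*}.
\end{equation}
By \eqref{eq:cost}, every iteration takes $O(k^{19}R/S)=O(k^{22})$ rounds.

\paragraph{Large scales.}
Suppose $R>\min\{T,\rho\}$. Then $r^*\ge\frac12\min\{T,\rho\}$, so $\E I=O(1+k\eta\beta T)$. Hence $\E N=O(k^{23})(1+\eta\beta T)$.

\paragraph{Small scales.}
Suppose $R\le\min\{T,\rho\}$. Then $r_0=r^*=R$. By \eqref{eq:iterations}, the number $B$ of rejections satisfies $\E B\le2^{-k}\E I\le15\cdot2^{-k}T/R$. Every iteration belongs to at least one of four groups.
\begin{enumerate}
\item \emph{Rejected iterations, iterations with gain below $R$, and iterations on probation.} The gain starts at its maximum, so at most $B$ accepted iterations have gain below $R$. The probation started by one rejection contains at most $\Lambda/R=k^{14}$ accepted iterations with gain $R$. This group therefore has at most $(k^{14}+2)B$ members. Its expected cost is $O(k^{33}2^{-k})T/S=O(1/k)\,T/S$.
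\item \emph{Accepted final iterations with gain $R$.} There are at most $k^{14}$ of these, and they cost $O(k^{36})$ rounds in total.
\item \emph{Iterations made careful by the coin.} Their expected number is at most $k^{-7}\E I$, and each costs $O(k^6R/S)$ rounds. Their expected cost is $O(1/k)\,T/S$.
\item \emph{Accepted quick iterations with gain $R$.} There are at most $T/R$ of these. By \eqref{eq:cost}, each costs at most $(1+9/k)R/S+2\le(1+10/k)R/S$ rounds.
\end{enumerate}
Adding the groups gives $\E N\le(1+O(1/k))T/S+O(k^{36})$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use one family of problems for each term, always with $w_0=0$. In both families $Y$ does not depend on $x$, so conditions (a)--(c) hold. We may assume that the algorithm stops almost surely.

\paragraph{The term $\frac45T/S$.}
Let $\alpha=5/(4\eta T)$ and $f(w,x)=\frac\alpha2(w-x)^2$, with $x\sim\mathcal N(\mu,1)$. The PL and smoothness constants both equal $\alpha$, which is at most $\beta$ for large $C_1$, and $V=\alpha^2$. Here $1-\gamma=(1-\eta\alpha)^2$ and $\Delta=\alpha/(2b)$, where $b=\frac85T-1$. So \eqref{eq:target} implies
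\[
\E(\hat w-\mu)^2\le e^{-5/2}\mu^2+1/b\qquad\text{for every }\mu .
\]
Draw $\mu\sim\mathcal N(0,5/b)$. The mean squared error is then at most $(5e^{-5/2}+1)/b\le1.411/b$.

Number the batches in order of first use. Then $N$ is a stopping time for the filtration whose $j$th member is generated by $x_1,\dots,x_{jS}$ and the algorithm's own randomness. At time $N$, the posterior variance of $\mu$ is $1/(b/5+SN)$. By Jensen's inequality, the mean squared error is at least $1/(b/5+S\,\E N)$. Hence $S\,\E N\ge0.508\,b\ge\frac45T$ when $T\ge40$, which holds for $C_1\ge80$. Some fixed $\mu$ attains this bound.

\paragraph{A chain function.}
For the second term, define
\[
\phi(a)=\int_{-\infty}^a(1-|u|)_+\,du,\qquad \psi(a)=\phi(8a-3),\qquad \chi(a)=\big(-a-\tfrac14\big)_+ .
\]
Both $\phi$ and $\psi$ take values in $[0,1]$. Also $\psi(a)=0$ for $a\le1/4$, and $\psi(a)=1$ for $a\ge1/2$. For $z\in\reals^M$, with the convention $z_0=1$, let
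\[
H(z)=\sum_{i=1}^M\Big[1-\psi(z_{i-1})\phi(z_i)+\tfrac12\chi(z_i)^2\Big].
\]
Each summand is nonnegative, $H(1,\dots,1)=0$, and $H(0)\le M$. We have
\[
-\partial_iH(z)=\psi(z_{i-1})\phi'(z_i)+\psi'(z_i)\phi(z_{i+1})+\chi(z_i),
\]
where the middle term is absent for $i=M$. The three terms are nonnegative and vanish when $z_i\ge1$. This formula shows that $\nabla H$ is $O(1)$-Lipschitz and that
\begin{equation}\label{eq:H}
\norm{\nabla H(z)}\le9\sqrt M+\norm z,\qquad \ip{\nabla H(z),z}\ge-\sqrt M\,\norm{\nabla H(z)} .
\end{equation}

We claim that $H\le5M\norm{\nabla H}^2$. If every $z_i\ge1/2$, then $H=\frac12\sum_i(1-z_i)_+^2=\frac12\norm{\nabla H}^2$. Otherwise, at the first index with $z_i<1/2$, we have $-\partial_iH\ge\phi'(z_i)+\chi(z_i)\ge1/2$. Then $H\le M+\frac12\norm{\nabla H}^2\le5M\norm{\nabla H}^2$.

\paragraph{Embedding the chain.}
Let $\varrho=2\sqrt M$. Fix a smooth function $\vartheta$ with $\vartheta(u)=u$ on $[0,2]$, $0\le\vartheta'\le1$, and $\vartheta'=0$ on $[3,\infty)$. The map $\Pi(w)=\varrho\,\vartheta(\norm w/\varrho)\,w/\norm w$ is the identity for $\norm w\le2\varrho$, and $\norm{\Pi(w)}\le3\varrho$. Its Jacobian has norm at most $1$ and is $O(1/\varrho)$-Lipschitz. For $U\in\reals^{d\times M}$ with orthonormal columns $u_i$, define
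\[
\Phi(w)=H(U^\top\Pi(w))+8(\norm w-\varrho)_+^2 .
\]
Its minimum is $0$, attained at $\sum_iu_i$. Let $v_1$ and $v_2$ be the gradients of its two terms, so that the second term equals $\norm{v_2}^2/32$. By \eqref{eq:H}, $\norm{v_1}\le\norm{\nabla H(U^\top\Pi(w))}\le7.5\varrho$. By the chain rule, $\Phi$ is $L_0$-smooth for an absolute constant $L_0\ge1$.

We next show that $\Phi\le10M\norm{\nabla\Phi}^2$. Suppose first that $\norm w\le2\varrho$. The vector $v_2$ is a nonnegative multiple of $w$ and vanishes unless $\norm w>2\sqrt M$. So \eqref{eq:H} gives $\ip{v_1,v_2}\ge-\frac12\norm{v_1}\norm{v_2}$, and therefore $\norm{\nabla\Phi}^2\ge\frac12(\norm{v_1}^2+\norm{v_2}^2)$. The claim follows from $\Phi\le5M\norm{v_1}^2+\norm{v_2}^2/32$. If instead $\norm w>2\varrho$, then $\norm{v_2}\ge16\varrho\ge2\norm{v_1}$. The first term of $\Phi$ is at most $M+\frac92\varrho^2\le\norm{v_2}^2/32$, so $\Phi\le\norm{v_2}^2/16\le\norm{\nabla\Phi}^2$.

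Now take $M=\lfloor\eta\beta T/(120L_0)\rfloor$ and $f(w,x)=F(w)=\frac\beta{2L_0}\Phi(w)$. This problem has smoothness constant $\beta/2$, PL constant $\alpha=\beta/(40L_0M)$, and $V=0$. Thus $\gamma T\ge\eta\alpha T\ge3$, and \eqref{eq:target} with Markov's inequality gives
\begin{equation}\label{eq:markov}
\Prob\big(\Phi(\hat w)\ge M/2\big)\le2e^{-3}<1/10 .
\end{equation}

\paragraph{The term $c\eta\beta T$.}
Draw $U$ uniformly, and regard $\hat w$ as a query in round $N+1$. Consider a modified run in which round $j\le M$ is answered with the summands $i>j$ of $H$ replaced by $1$. Its queries in round $j$ depend only on $u_1,\dots,u_{j-1}$ and the algorithm's randomness. Given these, each $u_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. So every such query $w$ has $\E\ip{u_i,\Pi(w)}^2\le9\varrho^2/(d-M)$.

For large $d$, Chebyshev's inequality and a union bound show that, with probability at least $9/10$,
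\[
|\ip{u_i,\Pi(w)}|<1/4\quad\text{for all }j\le i\le M\text{ and all queries }w\text{ in round }j .
\]
On this event, the replaced summands equal $1$ in a neighborhood of each query. By induction, the real and modified runs agree for $M$ rounds. If in addition $N+1\le M/2$, then $\Phi(\hat w)\ge M-N-1\ge M/2$. By \eqref{eq:markov}, $\Prob(N+1\le M/2)\le1/5$. Hence $\E N\ge\frac45(M/2-1)\ge c\eta\beta T$ for large $C_1$, and some fixed $U$ attains this bound. \qed

\subsection{Proof of Proposition~\ref{prop:slow}}

Let $a_t=\E w_t^2$. The gain $r_t=(1+a_t)/(1/S+a_t)$ is deterministic, and $r_ta_t\le1+a_t$. Therefore
\[
a_{t+1}\ge(1-\eta r_t)^2a_t\ge a_t-2\eta(1+a_t).
\]
Since $a_0=1$, it follows that $1+a_t\ge2(1-2\eta)^t\ge2-4\eta t$. For $t\le1/(8\eta)$, this gives $a_t\ge1/2$ and $r_t\le3$. Thus $\tau_t\le3/(8\eta)<T$ for all such $t$, and AdaScale has not yet stopped. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

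Since $\nabla F(w_0)=0$, the first gain is $S$, and AdaScale stops after one iteration. Its output is $\hat w=-S\eta\bar g_0$, with $\bar g_0\sim\mathcal N(0,1/S)$. Hence $\E\Ft(\hat w)=S\eta^2/2=S\gamma\Delta$. \qed

\subsection{Proof of Proposition~\ref{prop:necessary}}

Apply the chain construction of \S\ref{app:lower} with smoothness bound $1/\eta$. It gives a noiseless problem $F_1$ on which $\E N\ge cT$. Choose $j$ such that $\E\min\{N,j\}\ge\frac34cT$ on this problem, and let $\varepsilon=cT/(8j)$. Choose a ball that contains all queries of the first $j$ rounds with probability at least $1-\varepsilon$.

Let $F(w)=\frac\beta2\norm w^2$. Let $F_2$ be a continuously differentiable function that equals $F_1$ near this ball and equals $F$ outside a larger ball. With $q=\varepsilon/(jS)$ and $x\sim\mathrm{Bernoulli}(q)$, define
\[
f(w,x)=F_2(w)+\frac xq\big(F(w)-F_2(w)\big).
\]
Then $\E f(w,x)=F(w)$, and $\sigma^2(w)\le q^{-1}\sup\norm{\nabla F-\nabla F_2}^2<\infty$. The first $jS$ batches are all zero with probability at least $1-\varepsilon$. So, with the same internal randomness, the runs on $f$ and on $F_1$ agree for $j$ rounds with probability at least $1-2\varepsilon$. On the new problem, $\E N\ge\frac34cT-2\varepsilon j=cT/2$. \qed

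\end{document}
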